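\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\errD}{\mathrm{err}_{\cD}}
\newcommand{\errS}{\mathrm{err}_{S}}
\newcommand{\Net}{\mathsf{Net}}
\newcommand{\Survey}{\mathsf{Survey}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\Budget}{\mathsf{FindBudget}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\ours}{\textsf{BRANN}}
\newcommand{\marmann}{\textsf{MARMANN}}

\title{Optimal Label Complexity for Active Nearest-Neighbor Learning\\ in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

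\begin{document}
\maketitle

\begin{abstract}
We determine how many labels are needed to learn a margin-regularized nearest-neighbor classifier from a pool of $m$ points in a metric space. Let $G$ be the noisy-margin error bound available to a learner that sees every label. We give an active learner that attains this bound, with leading constant one on the noise term, using
$O\big(\log(1/\delta)(\sqrt{m/\log m}+mG/\log m)\big)$
labels. A lower bound matches this up to a constant factor, jointly in $m$, $G$ and $\delta\ge 1/m$. The learner is also Bayes-consistent in every separable metric space. These results improve both the error and the label complexity guarantees of Kontorovich, Sabato and Urner, and answer their question of whether order $1/G$ labels are necessary.
\end{abstract}

\section{Introduction}

A pool-based active learner sees $m$ unlabeled examples and pays for each label that it requests. In a general metric space, a natural goal is to compete with the best margin-regularized nearest-neighbor rule that could be built from the fully labeled pool. The error bound $G$ of that rule balances the fraction of examples that violate a margin against the number of prototypes needed at that margin.

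\citet{KSU} showed that active queries help in this task without distributional assumptions. Their algorithm, \marmann, has an error bound $\hat G=O(G)$ and uses about $(1/\hat G+m\hat G)\log^3 m$ labels. Two difficulties remained. First, the label bound deteriorates on the easiest pools, and exceeds $m$ when $\hat G$ is of order $\log m/m$. They asked whether the term $1/\hat G$ is necessary. Second, the error guarantee loses a factor of about $2000$, which led them to leave Bayes-consistency open.

\textbf{Our contributions.}
We present \ours\ (Budgeted Relative Active Nearest Neighbor), which removes both difficulties. Its error bound has leading constant one, and for fixed confidence it uses $O(\sqrt{m/\log m}+m\hat G/\log m)$ labels (Theorem~\ref{thm:main}). It is universally Bayes-consistent (Theorem~\ref{thm:consistent}). Its label complexity is optimal up to a constant factor (Theorem~\ref{thm:lower}). In particular, the term $1/\hat G$ is not necessary, but neither can it be deleted: its correct replacement is $\sqrt{m/\log m}$.

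\textbf{Our approach.}
Estimating an error rate of order $G$ takes order $1/G$ labels. We therefore estimate absolute errors only down to about $1/\sqrt m$, and only in order to set a label budget. Scales are compared through differences of errors. The confidence intervals for these differences depend on the masses of regions that the learner can see, so $G$ is never estimated.

Learning an accurate rule at every scale would cost a logarithmic factor. Instead, we learn a rough rule at each scale and estimate how much it could be improved. The costs of these estimates form two geometric series. Only the winning scale is then learned accurately.

\textbf{Paper structure.}
Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:scale} treats a single scale and Section~\ref{sec:select} treats model selection. The three main theorems are proved in Sections~\ref{sec:proof}, \ref{sec:consistent} and~\ref{sec:lower}, and Section~\ref{sec:discussion} discusses what remains open.

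\subsection{Related Work}

The closest work is \citet{KSU}, which builds on the passive bounds of \citet{GKN}. We take from it the benchmark, the relabeling of net points by sampled majority votes, the use of compression with side information, and the idea of comparing an estimated error to a complexity penalty. We know of no later improvement of its guarantee.

Passive net-based rules are Bayes-consistent \citep{KSW}, even in all separable metric spaces \citep{HKSW}. \citet{GW} proved the same for randomly chosen prototypes, and we borrow such prototypes for our consistency result. \citet{RC} give a two-stage active $k$-nearest-neighbor method that resamples where the vote is close. It is consistent under a Lebesgue differentiation condition, and its finite-sample guarantees assume smoothness.

For a fixed hypothesis class, \citet{H25} determined the optimal first-order agnostic query complexity. \citet{SM} give multiplicative error guarantees in terms of the disagreement coefficient, and also stress the cost of estimating a small optimal error. Here the class must be selected as well, and this is what forces the term $\sqrt{m/\log m}$. Active model selection over nested classes was studied by \citet{BHV} and \citet{H11}.

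Several of our tools have precedents. Sampling from a disagreement region is standard \citep{BBL}. \citet{BH} estimate the best error in a class, without learning, by subsampling parts of the domain. Correcting a cheap estimate with a few expensive samples is the principle of multilevel Monte Carlo \citep{Giles}, and our pairwise comparisons are in the spirit of \citet{Lepski}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and Notation}

Let $(\cX,\rho)$ be a metric space, $\cY$ a finite label set, and $\cD$ a distribution on $\cX\times\cY$. The pool is $S=((x_i,y_i))_{i\in[m]}\sim\cD^m$. The learner sees $U=(x_i)_{i\in[m]}$ and requests labels adaptively. Throughout, $m\ge\max(8,|\cY|)$ and $\delta\in(0,1/4)$. Logarithms are natural, and we write
\[
n:=\frac m{\log m},\qquad \lambda:=\log\frac1\delta,\qquad
\phi_k:=\frac{k\log m+\lambda}{m}=\frac kn+\frac\lambda m .
\]
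Pool points are identified with their indices, and $\mu$ is the uniform measure on the pool. The true and empirical errors of a classifier $h$ are $\errD(h)$ and $\errS(h)$. The distance
\[
d(h,h'):=\mu\{i:h(x_i)\ne h'(x_i)\}\le\errS(h)+\errS(h')
\]
can be computed without labels. All sampling from the pool is with replacement and uses fresh randomness. Unless stated otherwise, $O(\cdot)$ hides universal constants.

\subsection{Nets}

An \emph{$r$-net} of $U$ is a subset with pairwise distances at least $r$, such that every pool point is at distance less than $r$ from it. Fix any deterministic procedure $\Net(U,r)$ that returns one, for instance the greedy procedure.

For a scale $t>0$, let $\nu(t)$ be the smallest fraction of $S$ whose removal leaves all differently labeled points at distance at least $t$. Put
\[
N(t):=|\Net(U,t/2)|,\qquad \phi(t):=\phi_{N(t)},\qquad
G:=\min_{t>0}\big(\nu(t)+\phi(t)\big).
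\]

Thus $N(t)$ is the number of prototypes that \marmann\ uses at scale $t$. \citet{KSU} use one symbol both for this number and for $|\Net(U,t)|$. The two agree up to a constant factor under their standing assumption of constant doubling dimension. In general the half scale is needed. Consider a hub of mass $\log m/m$ at distance $1$ from very many equally likely leaves, which have pairwise distance $2$ and random binary labels. Typically the hub alone is a $2$-net and $\nu(2)=O(\log m/m)$, yet the labels cannot be learned.

\subsection{The Previous Guarantee}

\citet{KSU} use a compression bound $\mathrm{GB}$ for a rule with $N$ prototypes and empirical error $\epsilon$. It is at least $\frac23(\epsilon+\phi_N)$, and it is $O(\epsilon+\phi_N)$ whenever $\phi_N\le1$. Hence their benchmark $G_{\min}$ is $\Theta(G)$ whenever either is nontrivial. For an output $\hat h$ with $\hat N$ prototypes, define
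\[
\hat G:=\errS(\hat h)+\phi_{\hat N}.
\]
In this notation, their main theorem states that with probability $1-\delta$, \marmann\ achieves $\errD(\hat h)=O(\hat G)$ and $\hat G=O(G)$ using
\begin{equation}\label{eq:old}
O\left(\log^3\frac m\delta\cdot\Big(\frac1{\hat G}\log\frac1{\hat G}+m\hat G\Big)\right)
\end{equation}
labels. We use this result only for comparison.

\section{Main Results}\label{sec:main}

The learner has two phases. The first finds a rough classifier and a label budget. The second selects a scale and labels its prototypes. The universal constant $F\ge2$ below is fixed in Section~\ref{sec:proof}.

\begin{alg}[\ours$(U,\delta)$]\leavevmode
\begin{enumerate}
\item $(f,B_0)\leftarrow\Budget(\delta/16)$. \hfill (Algorithm~\ref{alg:budget})
\item Output $\hat h\leftarrow\Select(f,FB_0,\delta)$. \hfill (Algorithm~\ref{alg:select})
\end{enumerate}
\end{alg}

\begin{theorem}[Main result]\label{thm:main}
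There is a universal constant $C$ such that the following holds for every distribution $\cD$. The output $\hat h$ of \ours\ is a $1$-nearest-neighbor rule on relabeled pool points. With probability at least $1-\delta$,
\begin{equation}\label{eq:sharp}
\errD(\hat h)\le\min_{t>0}\Big\{\nu(t)+C\Big(\sqrt{\nu(t)\phi(t)}+\phi(t)\Big)\Big\},
\end{equation}
the bounds $\errD(\hat h)\le C\hat G$ and $\hat G\le CG$ hold, and the number of requested labels is at most
\begin{equation}\label{eq:labels}
C\log\frac1\delta\cdot\left(\sqrt{\frac m{\log m}}+\frac{m\hat G}{\log m}\right).
\end{equation}
\end{theorem}

Since $1/\hat G+m\hat G\ge2\sqrt m$, the bound \eqref{eq:labels} is smaller than \eqref{eq:old} by a factor $\Omega(\log^{5/2}m)$ for every $\hat G\le1/2$. The gain is polynomial when $\hat G\le m^{-a}$ for a fixed $a>1/2$. For example, take a bounded number of well-separated pure clusters and a fixed $\delta$. Then \eqref{eq:old} exceeds the size of the pool, while \ours\ reaches error $O(\log m/m)$ with $O(\sqrt{m/\log m})$ labels.

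The leading constant one also gives consistency.

\begin{theorem}[Bayes-consistency]\label{thm:consistent}
Let $\cX$ be separable, and let $\cD$ be any Borel distribution, with Bayes error $R^*$. Let $\hat h_m$ be the output of \ours\ on the first $m$ terms of an i.i.d.\ sequence, with confidence parameter $\delta_m$. If $\delta_m\to0$ and $\log(1/\delta_m)=o(m)$, then $\errD(\hat h_m)\to R^*$ in probability. If also $\sum_m\delta_m<\infty$, the convergence is almost sure.
\end{theorem}

For the lower bound, say that a learner \emph{needs $q$ labels at $g$} if there is a distribution under which, with probability at least $1/2$, both $g/4\le G\le5g$ and the learner requests at least $q$ labels. The learner may be randomized and may output any classifier.

\begin{theorem}[Active lower bound]\label{thm:lower}
Let $\cX=\mathbb R$, $\cY=\{0,1\}$ and $C\ge1$. There are $c>0$ and $m_0$, depending only on $C$, such that the following hold for all $m\ge m_0$, $\delta\in[1/m,1/100]$ and $g\in[1/n,1/4]$.
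\begin{enumerate}
\item[(a)] A learner that satisfies \eqref{eq:sharp} with probability $1-\delta$ for every $\cD$ needs $c\lambda(\sqrt n+ng)$ labels at $g$.
\item[(b)] A learner that satisfies $\errD(\hat h)\le CG$ with probability $1-\delta$ for every $\cD$ needs $c(\sqrt n+ng)$ labels at $g$, provided that $g\le1/(50C)$.
\end{enumerate}
\end{theorem}

Part (a) matches \eqref{eq:labels}. Since $G\ge1/n$ always, it covers the whole nontrivial range of $G$. Part (b) shows that, for fixed $\delta$, accepting a constant factor in the error would save only a constant factor in labels.

\section{Active Nearest-Neighbor at a Given Scale}\label{sec:scale}

We index scales by their number of prototypes. A \emph{level} is a power of two $k\in[m]$. Among the nets $\Net(U,r)$, $r>0$, with at most $k$ points, choose one that minimizes the largest distance from a pool point to the net. Add the first $k$ pool points to it, and call the result $Z_k$. Then $k\le|Z_k|\le2k$.

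Assign each point to its nearest prototype in $Z_k$, breaking ties by the smallest index. This partitions the pool into at most $2k$ nonempty \emph{cells}. A prototype with an empty cell duplicates another one and plays no role. Let $\cH_k$ be the set of nearest-neighbor rules obtained by labeling $Z_k$ arbitrarily.

For a cell $P$, let $\eta_P$ be the distribution of the pool labels in $P$. Fix a rule $h_k^*\in\cH_k$ that gives each cell a most frequent label, and define
\[
e_k:=\errS(h_k^*)=\sum_P\mu(P)\big(1-\max_y\eta_P(y)\big),\qquad
\sigma_k:=\sqrt{e_k\phi_k}+\phi_k,\qquad
G^*:=\min_k(e_k+\phi_k).
\]

\begin{lemma}\label{lem:levels}
For every level $k$ and every $t>0$,
\[
e_k\le\nu(t)+\mu\{i:\rho(x_i,Z_k)\ge t/2\}.
\]
For every $t$, either $\phi(t)>1$ or some level has $e_k\le\nu(t)$ and $\phi_k\le2\phi(t)$. Moreover, $G^*\le2G$.
\end{lemma}

\begin{proof}
Discard the $m\nu(t)$ examples in the definition of $\nu(t)$, and those at distance at least $t/2$ from $Z_k$. Any two remaining examples in one cell are at distance less than $t$, so they have the same label. Some rule in $\cH_k$ is therefore correct on all remaining examples. This proves the first claim.

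If $N(t)\le m/2$, take a level $k\in[N(t),2N(t)]$. By construction, every pool point is at distance less than $t/2$ from $Z_k$. Hence $e_k\le\nu(t)$ and $\phi_k\le2\phi(t)$. If $N(t)>m/2$, then $\phi(t)>1$ because $\log m>2$, and so $G^*\le1+\phi_1\le2\phi(t)$. In both cases $G^*\le2(\nu(t)+\phi(t))$.
\end{proof}

The procedure $\Survey(s,\gamma)$ takes $s\ge1$, $\gamma\in(0,1/4)$, and a family of cells at some level $k$. Let $r=\lceil\log(1/\gamma)\rceil\ge2$. In each cell $P$ of the family, it requests the labels of $q=\lceil1536rs\rceil$ uniform points. It records their empirical distribution $\hat\eta_P$ and a most frequent label $\hat y_P$. This costs $O(ks\log(1/\gamma))$ labels.

Put $D_P:=\|\hat\eta_P-\eta_P\|_\infty$, and call the survey \emph{good} if
\begin{equation}\label{eq:good}
\sum_{P\text{ surveyed}}\mu(P)\,(8\sqrt s\,D_P)^{2r}\le e_k .
\end{equation}
A good survey may be inaccurate in some cells, as long as their mass is small relative to $e_k$. This avoids a union bound over the cells.

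\begin{lemma}\label{lem:good}
A survey is good with probability at least $1-\gamma$.
\end{lemma}

\begin{proof}
Fix a cell $P$ with most frequent label $y^*$, and let $\iota=1-\eta_P(y^*)$. Let $Y_1,\dots,Y_q$ be the sampled labels, and let $V$ count those that differ from $y^*$. Put $z_i=\mathbf e_{Y_i}-\mathbf e_{y^*}\in\mathbb R^{\cY}$, where $\mathbf e_y$ is a standard basis vector. Then
\[
\hat\eta_P-\eta_P=\frac1q\sum_i(z_i-\E z_i),\qquad \sum_i\|z_i\|_2^2=2V .
\]
For independent uniform signs $\xi_i$ and real $a_i$, Khintchine's inequality gives $\E(\sum_i\xi_ia_i)^{2r}\le(r\sum_ia_i^2)^r$. Applying this in each coordinate and using the triangle inequality in $L^r$ gives $\E_\xi\|\sum_i\xi_iz_i\|_2^{2r}\le(2rV)^r$. By symmetrization, and since $\E V^r\le q^{r-1}\E V=q^r\iota$,
\[
\E D_P^{2r}\le\frac{2^{2r}(2r)^r\,\E V^r}{q^{2r}}\le\iota\Big(\frac{8r}q\Big)^r\le\frac{\iota}{(192s)^r}.
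\]
The left side of \eqref{eq:good} thus has expectation at most $3^{-r}e_k\le\gamma e_k$. If $e_k=0$ it vanishes almost surely, and otherwise we apply Markov's inequality.
\end{proof}

The \emph{regret} of a surveyed cell is $b_P:=\max_y\eta_P(y)-\eta_P(\hat y_P)$. The cell is \emph{contested} if $\hat\eta_P(\hat y_P)\le3/4$.

\begin{lemma}\label{lem:survey}
In a good survey at level $k$, every union $V$ of surveyed cells satisfies
\begin{equation}\label{eq:second}
\sum_{P\subseteq V}\mu(P)b_P^2\le\frac{\mu(V)+e_k}{16s}.
\end{equation}
Suppose also that all cells were surveyed. Let $h\in\cH_k$ be the rule with labels $\hat y_P$, and let $W$ be the union of the contested cells. Then
\begin{equation}\label{eq:survey}
\mu(W)\le9e_k,\qquad
\mu\big(\{h\ne h_k^*\}\setminus W\big)\le\frac{e_k}{16s^2},\qquad
\errS(h)\le11e_k .
\end{equation}
\end{lemma}

\begin{proof}
Since $b_P\le2D_P$, we have $16s\,b_P^2\le(8\sqrt sD_P)^2\le1+(8\sqrt sD_P)^{2r}$. Summing and using \eqref{eq:good} gives \eqref{eq:second}.

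A contested cell with $D_P\le1/8$ has $\max_y\eta_P(y)\le7/8$, so such cells have total mass at most $8e_k$. By \eqref{eq:good}, the cells with $D_P>1/8$ have total mass at most $e_k$. This bounds $\mu(W)$.

If $P$ is uncontested and $h\ne h_k^*$ on $P$, then $\hat\eta_P(\hat y_P)>3/4$ and $\eta_P(\hat y_P)\le1/2$. Thus $D_P>1/4$ and $(8\sqrt sD_P)^{2r}\ge16s^2$. Now \eqref{eq:good} gives the second bound in \eqref{eq:survey}. The third follows from $\errS(h)\le e_k+d(h,h_k^*)$.
\end{proof}

\section{Model Selection}\label{sec:select}

In this section $S$ is fixed, and probabilities refer to the learner's randomness.

Both phases use the following estimate, $\Diff(h,h',T,\gamma)$. It returns $0$ if $d(h,h')=0$. Otherwise it labels $\lceil2T\log(2/\gamma)\rceil$ uniform pool points from $\{h\ne h'\}$, and returns $d(h,h')$ times the average of $\mathbb I[h(x)\ne y]-\mathbb I[h'(x)\ne y]$. By Hoeffding's inequality, with probability at least $1-\gamma$,
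\begin{equation}\label{eq:diff}
\big|\Diff(h,h',T,\gamma)-(\errS(h)-\errS(h'))\big|\le d(h,h')/\sqrt T .
\end{equation}

\subsection{Finding a Budget}

\begin{alg}[$\Budget(\gamma)$]\label{alg:budget}
For each level $k=1,2,4,\dots$:
\begin{enumerate}
\item Run $\Survey(1,\gamma)$ on all cells at level $k$, obtaining a rule $f_k$.
\item If $k=1$ or $\Diff(f,f_k,64,\gamma/m)>d(f,f_k)/8$, set $f\leftarrow f_k$.
\item If $k\ge\sqrt n$, label $\lceil6k\log(1/\gamma)\rceil$ uniform pool points. If $f$ errs on at most a fraction $k/n$ of them, return $f$ and $B_0=k$.
\end{enumerate}
\end{alg}

The largest level exceeds $m/2>n$, so the procedure always returns. Its output $f$ belongs to $\cH_{k_0}$ for some level $k_0\le B_0$.

\begin{lemma}\label{lem:budget}
$\Budget(\delta/16)$ uses $O(\lambda B_0)$ labels. With probability at least $1-\delta/4$,
\[
\errS(f)\le2B_0/n\qquad\text{and}\qquad B_0\le2\max(\sqrt n,\,38nG^*).
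\]
\end{lemma}

\begin{proof}
Steps 1 and 3 cost $O(\lambda k)$ at level $k$, which sums to $O(\lambda B_0)$. Step 2 costs $O(\lambda\log^2m)$ in total. This is $O(\lambda B_0)$ because $B_0\ge\sqrt n$.

Let $\gamma=\delta/16$, and let $k^\circ$ attain $G^*$. With probability at least $1-2\gamma$, the survey at $k^\circ$ is good if it is performed, and every call to $\Diff$ satisfies \eqref{eq:diff}. We require nothing of the other surveys.

Say that step 3 fails at level $k$ if it returns although $\errS(f)>2k/n$, or continues although $\errS(f)\le k/(2n)$. With $q$ sampled points, the multiplicative Chernoff bounds limit this probability to $\exp(-qk/(6n))\le\gamma^{k^2/n}$. The sum over levels $k\ge\sqrt n$ is at most $\sum_{i\ge0}\gamma^{4^i}\le2\gamma$. So with probability at least $1-4\gamma$, the events above hold and step 3 never fails. Assume this from now on. The bound on $\errS(f)$ is then immediate.

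By \eqref{eq:diff}, a replacement in step 2 lowers $\errS(f)$. If $f$ is not replaced at level $k$, then
\[
\errS(f)-\errS(f_k)\le\tfrac14d(f,f_k)\le\tfrac14\big(\errS(f)+\errS(f_k)\big),
\]
so $\errS(f)\le\frac53\errS(f_k)$. By \eqref{eq:survey}, from level $k^\circ$ on we have $\errS(f)\le\frac53\cdot11e_{k^\circ}\le19G^*$. Since $k^\circ\le nG^*$, the procedure cannot continue past any level $k\ge\max(\sqrt n,38nG^*)$.
\end{proof}

\subsection{Estimating the Regret at a Given Scale}

For the rest of this section, fix $B\ge1$ and a rule $f\in\cH_{k_0}$ with $k_0\le B$ and $\errS(f)\le B/n$. Call a level $k$ \emph{admissible} if
\[
k\le B\qquad\text{and}\qquad\min_{h\in\cH_k}d(h,f)\le2B/n .
\]
This is checked without labels, by taking the most frequent value of $f$ in each cell. The level $k_0$ is admissible. By the triangle inequality,
\begin{equation}\label{eq:admissible}
k\text{ admissible}\ \Rightarrow\ e_k\le3B/n,\qquad\quad
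k\text{ inadmissible}\ \Rightarrow\ e_k+\phi_k>B/n .
\end{equation}
For the second implication, note that either $k>B$, or $2B/n<d(h_k^*,f)\le e_k+B/n$.

For admissible $k$, set
\[
T_k:=\frac Bk,\qquad \theta_k:=\frac1{\sqrt k}+\sqrt{\frac kB},\qquad
s_k:=\theta_kT_k=\frac{T_k}{\sqrt k}+\sqrt{T_k},\qquad
\delta_k:=\frac{\delta\theta_k}{100}.
\]
Level $k$ will receive a share of order $\theta_k$ of the budget. Since levels are powers of two,
\begin{equation}\label{eq:theta}
\sum_k\theta_k<7\qquad\text{and}\qquad\sum_k\sqrt{\theta_k}=O(1).
\end{equation}
By \eqref{eq:admissible}, we also have
\begin{equation}\label{eq:key}
e_k/T_k\le3\phi_k .
\end{equation}
This inequality is what removes the unknown $e_k$ from our confidence intervals.

To \emph{examine} level $k$, first run $\Survey(s_k,\delta_k)$ on all its cells. Let $h_k$ be the resulting rule, $W_k$ the union of the contested cells, and $w_k=\mu(W_k)$. Then compute an estimate $\hat\Gamma_k$ of $\errS(h_k)-e_k$ as follows. If $w_k=0$, set $\hat\Gamma_k=0$. Otherwise take the median of $2\lceil4\log(1/\delta_k)\rceil+1$ independent trials, each consisting of these steps:
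\begin{enumerate}
\item Draw $\lceil\sqrt k\rceil$ contested cells independently, with probabilities $\mu(P)/w_k$.
\item For each draw $P$, label $\lceil T_k\rceil$ fresh uniform points of $P$. With $\tilde\eta$ their empirical label distribution, compute $\tilde b=\max_y\tilde\eta(y)-\tilde\eta(\hat y_P)$.
\item Return $w_k$ times the average of the values $\tilde b$.
\end{enumerate}

\begin{lemma}\label{lem:examine}
Examining an admissible level $k$ uses $O(B\theta_k\log(1/\delta_k))$ labels. With probability at least $1-2\delta_k$,
\begin{gather}
w_k\le9e_k,\qquad \mu\big(\{h_k\ne h_k^*\}\setminus W_k\big)\le\phi_k,\qquad \errS(h_k)\le11e_k,\label{eq:rough}\\
\big|\errS(h_k)-\hat\Gamma_k-e_k\big|\le52\sqrt{w_k\phi_k}+\phi_k.\label{eq:regret}
\end{gather}
\end{lemma}

\begin{proof}
We have $ks_k=B\theta_k$, and a trial uses at most $4\sqrt k\,T_k\le4B\theta_k$ labels. This gives the label bound.

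Condition on a good survey. Then \eqref{eq:rough} follows from \eqref{eq:survey}, \eqref{eq:key} and $s_k^2\ge T_k$. Put $\Gamma_k=\sum_{P\subseteq W_k}\mu(P)b_P$. By the second bound in \eqref{eq:rough},
\[
0\le\errS(h_k)-\Gamma_k-e_k\le\phi_k .
\]
It remains to bound $|\hat\Gamma_k-\Gamma_k|$ when $w_k>0$.

Suppose that a trial used the true regrets $b_P$. It would then have mean $\Gamma_k$. By \eqref{eq:second} and $s_k\sqrt k\ge T_k$, its variance would be at most
\[
\frac{w_k}{\sqrt k}\sum_{P\subseteq W_k}\mu(P)b_P^2
\le\frac{w_k}{\sqrt k}\cdot\frac{10e_k}{16s_k}\le\frac{w_ke_k}{T_k}.
\]
For each drawn cell, $|\tilde b-b_P|\le2\|\tilde\eta-\eta_P\|_2$ and $\E\|\tilde\eta-\eta_P\|_2^2\le1/T_k$. Hence the expected absolute deviation of an actual trial from $\Gamma_k$ is at most
\[
\sqrt{\frac{w_ke_k}{T_k}}+\frac{2w_k}{\sqrt{T_k}}\le7\sqrt{\frac{w_ke_k}{T_k}}\le13\sqrt{w_k\phi_k},
\]
where we used $w_k\le9e_k$ and \eqref{eq:key}. By Markov's inequality, each trial is within $52\sqrt{w_k\phi_k}$ of $\Gamma_k$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, with probability at least $1-\delta_k$.
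\end{proof}

\subsection{Selecting a Scale}

The selection procedure keeps an incumbent level and replaces it only when a finer level is clearly better. It uses a universal constant $A\ge113$, fixed in Section~\ref{sec:proof}.

\begin{alg}[$\Select(f,B,\delta)$]\label{alg:select}\leavevmode
\begin{enumerate}
\item Examine every admissible level. Let the incumbent $j$ be the smallest one.
\item For each further admissible level $k$, in increasing order, compute
\begin{gather*}
\hat\Delta=\Diff(h_j,h_k,T_k,\delta_k)-\hat\Gamma_j+\hat\Gamma_k,\\
v=d(h_j,h_k)+w_j+w_k,\qquad \tau=\sqrt{v\phi_k}+\phi_k .
\end{gather*}
If $\hat\Delta>2A\tau$, set $j\leftarrow k$.
\item Let $\hat k$ be the final incumbent. Run $\Survey(T_{\hat k},\delta/4)$ on the cells in $W_{\hat k}$. Return the rule $\hat h\in\cH_{\hat k}$ that has the new labels on these cells and the labels of $h_{\hat k}$ on the others.
\end{enumerate}
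\end{alg}

\begin{lemma}\label{lem:select}
$\Select$ uses $O(\lambda B)$ labels. With probability at least $1-\delta/2$, \eqref{eq:rough} holds at all admissible levels, and the following hold.
\begin{enumerate}
\item[(a)] In every comparison, $|\hat\Delta-(e_j-e_k)|\le113\tau$.
\item[(b)] If $k$ does not replace the incumbent, then $\tau=O(\sigma_k)$.
\item[(c)] For every admissible $k$, we have $e_{\hat k}+\phi_{\hat k}=O(e_k+\phi_k)$.
\item[(d)] $\errS(\hat h)\le e_{\hat k}+2\sqrt{w_{\hat k}\phi_{\hat k}}+\phi_{\hat k}$ and $d(\hat h,h^*_{\hat k})\le w_{\hat k}+\phi_{\hat k}$.
\end{enumerate}
The implied constants depend only on $A$.
\end{lemma}

\begin{proof}
Since $T_k\le B\theta_k$, steps 1 and 2 spend $O(B\theta_k(\lambda+\log(100/\theta_k)))$ labels on level $k$. These costs sum to $O(\lambda B)$, by \eqref{eq:theta} and $\theta\log(100/\theta)\le20\sqrt\theta$. Step 3 costs $O(\lambda\hat kT_{\hat k})=O(\lambda B)$.

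Assume that the conclusions of Lemma~\ref{lem:examine} hold at every admissible level, that every call to $\Diff$ satisfies \eqref{eq:diff}, and that the last survey is good. The total failure probability is at most $3\sum_k\delta_k+\delta/4<\delta/2$.

(a) Write $d=d(h_j,h_k)$. By \eqref{eq:rough} and \eqref{eq:admissible}, $d\le11(e_j+e_k)\le66B/n$. The error of $\Diff$ is therefore at most $d/\sqrt{T_k}\le\sqrt{66d\phi_k}\le9\tau$. Since $\phi_j\le\phi_k$, the bound \eqref{eq:regret} contributes at most $52\tau$ for each of $j$ and $k$.

(b) Here $\hat\Delta\le2A\tau$, so $e_j\le e_k+3A\tau$ by (a). By \eqref{eq:rough}, $v\le20(e_j+e_k)\le40e_k+60A\tau$. Thus
\[
\tau\le\sqrt{40e_k\phi_k}+\sqrt{60A\tau\phi_k}+\phi_k
\le\sqrt{40e_k\phi_k}+\frac\tau2+(30A+1)\phi_k ,
\]
which gives $\tau=O(\sigma_k)$.

(c) Let $j\le k$ be the incumbent just after $k$ is processed. Either $j=k$, or the proof of (b) gives $e_j\le e_k+O(\sigma_k)$. In both cases $e_j+\phi_j=O(e_k+\phi_k)$. Whenever a level $k'$ replaces an incumbent $j'$, part (a) gives $e_{j'}-e_{k'}>A\tau\ge\phi_{k'}$. So the incumbent's value of $e_j+\phi_j$ never increases.

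(d) Write $k=\hat k$, and let $b_P$ denote the regrets in the last survey. By Cauchy--Schwarz, \eqref{eq:second}, $w_k\le9e_k$ and \eqref{eq:key},
\[
\sum_{P\subseteq W_k}\mu(P)b_P\le\sqrt{w_k\cdot\frac{w_k+e_k}{16T_k}}\le2\sqrt{w_k\phi_k}.
\]
Outside $W_k$, the rules $\hat h$ and $h_k^*$ differ on mass at most $\phi_k$, by \eqref{eq:rough}. Both claims follow.
\end{proof}

\section{Bounding the Error and the Label Complexity}\label{sec:proof}

\subsection{Sample Compression for Differences of Errors}

We apply the usual compression argument with side information \citep[see][]{KSU} to pairs of rules. The resulting deviation depends on the observable distance between the two rules.

\begin{lemma}\label{lem:compress}
There is a universal constant $C_0$ such that, with probability at least $1-\delta/4$ over $S$, for all levels $k$ and all $h,h'\in\bigcup_{j\le k}\cH_j$,
\begin{align}
\errD(h)-\errS(h)&\le C_0\Big(\sqrt{\errS(h)\phi_k}+\phi_k\Big),\label{eq:gen1}\\
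\big|\errD(h)-\errD(h')-\errS(h)+\errS(h')\big|&\le C_0\Big(\sqrt{d(h,h')\phi_k}+\phi_k\Big).\label{eq:gen2}
\end{align}
\end{lemma}

\begin{proof}
Each of $h,h'$ is described by a list of $2k$ pairs (pool index, label), with repetitions allowed. There are at most $(m|\cY|)^{4k}\le m^{8k}$ descriptions of the two rules. Fix one before drawing $S$. Let $E\subseteq\cX\times\cY$ be one of three sets: where $h$ errs, where only $h$ errs, or where only $h'$ errs. Write $S(E)$ for its frequency in $S$.

Condition on the at most $4k$ examples named in the description. This fixes $E$. Replacing those examples with fresh draws gives an i.i.d.\ sample of size $m$, and changes the frequency of $E$ by at most $4k/m$. By Bernstein's inequality, with probability at least $1-2e^{-z}$,
\[
|\cD(E)-S(E)|\le\sqrt{2\cD(E)z/m}+(z+4k)/m .
\]
Take $z=\log(24m^{8k+1}/\delta)=O(m\phi_k)$, and apply a union bound over the three sets, the descriptions and the levels. The display implies $\cD(E)\le2S(E)+O(\phi_k)$, and hence
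\[
|\cD(E)-S(E)|=O\big(\sqrt{S(E)\phi_k}+\phi_k\big).
\]
The first set gives \eqref{eq:gen1}. The other two have $S(E)\le d(h,h')$, and together they give \eqref{eq:gen2}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Set $C_1=2C_0+2$ and $A=113+3C_0+C_1$. For now, let $F\ge2$ be arbitrary and put $B=FB_0$. On the event of Lemma~\ref{lem:budget} we have $\errS(f)\le B/n$, so Lemma~\ref{lem:select} applies. Assume the events of Lemmas~\ref{lem:budget}, \ref{lem:select} and~\ref{lem:compress}, which hold together with probability at least $1-\delta$.

\textbf{(i) Admissible levels.}
For admissible $k$, define
\[
R_k:=\errD(h_k^*)+C_1\big(\sqrt{w_k\phi_k}+\phi_k\big).
\]
Lemma~\ref{lem:select}(d) and \eqref{eq:gen2} give $\errD(\hat h)\le R_{\hat k}$. Also, \eqref{eq:gen1} and $w_k\le9e_k$ give $R_k\le e_k+O(\sigma_k)$.

Consider the comparison of an incumbent $j$ with a level $k$. By \eqref{eq:rough}, $d(h_j^*,h_k^*)\le v+2\phi_k$. Hence \eqref{eq:gen2} gives
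\[
|(R_j-R_k)-(e_j-e_k)|\le(3C_0+C_1)\tau .
\]
Together with Lemma~\ref{lem:select}(a), this shows that $|\hat\Delta-(R_j-R_k)|\le A\tau$.

A replacement therefore lowers the incumbent's value of $R$. If $k$ does not replace $j$, then $R_j\le R_k+3A\tau\le R_k+O(\sigma_k)$, by Lemma~\ref{lem:select}(b). Thus, for every admissible $k$,
\begin{equation}\label{eq:oracle}
\errD(\hat h)\le e_k+O(\sigma_k).
\end{equation}
The output has $\hat N=|Z_{\hat k}|\le2\hat k$ prototypes. By \eqref{eq:oracle}, Lemma~\ref{lem:select}(c,d) and $w_{\hat k}\le9e_{\hat k}$, there is a universal $C_2\ge1$ such that
\begin{equation}\label{eq:coarse}
\max\{\errD(\hat h),\hat G\}\le C_2(e_k+\phi_k)\qquad\text{for every admissible }k .
\end{equation}
None of the constants so far depends on $F$. We now fix $F=3C_2$.

\textbf{(ii) Inadmissible levels.}
The level $k_0\le B_0$ of $f$ is admissible, and $e_{k_0}\le\errS(f)\le2B_0/n$. Applying \eqref{eq:coarse} at $k_0$, and then \eqref{eq:admissible} at an inadmissible level $k$, gives
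\[
\max\{\errD(\hat h),\hat G\}\le C_2\Big(\frac{3B_0}n+\frac\lambda m\Big)
=\frac Bn+C_2\frac\lambda m\le e_k+(C_2+1)\phi_k .
\]
So \eqref{eq:oracle} holds at every level, and $\max\{\errD(\hat h),\hat G\}=O(G^*)$.

\textbf{(iii) Conclusion.}
Lemma~\ref{lem:levels} turns \eqref{eq:oracle} into \eqref{eq:sharp}, since that bound is trivial at scales with $\phi(t)>1$. It also gives $\hat G=O(G)$. Because $\hat h\in\cH_{\hat k}$ and $\hat N\ge\hat k$, we have $G^*\le\hat G$, and so $\errD(\hat h)=O(\hat G)$. Finally, by Lemmas~\ref{lem:budget} and~\ref{lem:select}, the number of labels is
\[
O(\lambda B_0)=O\big(\lambda(\sqrt n+nG^*)\big)=O\big(\lambda(\sqrt n+n\hat G)\big).
\]
This is \eqref{eq:labels}. \qed

\section{Bayes-Consistency}\label{sec:consistent}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
With probability at least $1-\delta_m$, \eqref{eq:oracle} holds at all levels. For each fixed $k$, we have $\sigma_k\to0$ as $m\to\infty$. It therefore suffices to show that for every $\epsilon>0$, almost surely, some power of two $k$ satisfies
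\begin{equation}\label{eq:limsup}
\limsup_{m\to\infty}e_k\le R^*+3\epsilon .
\end{equation}
Convergence in probability then follows, and the Borel--Cantelli lemma gives almost sure convergence when $\sum_m\delta_m<\infty$.

Let $h^*$ be a Bayes classifier. A finite Borel measure on a metric space is inner regular with respect to closed sets. So there are closed sets $V_y\subseteq\{h^*=y\}$ of total mass at least $1-\epsilon$. As $t\downarrow0$, the sets
\[
V_y^t:=\Big\{x\in V_y:\rho\Big(x,\bigcup_{y'\ne y}V_{y'}\Big)\ge t\Big\}
\]
increase to $V_y$. Fix $t>0$ for which their total mass is at least $1-2\epsilon$. Removing all examples $(x,y)$ with $x\notin V_y^t$ leaves differently labeled points at distance at least $t$. By the strong law of large numbers, $\limsup_m\nu(t)\le R^*+2\epsilon$ almost surely.

By separability, countably many balls of diameter less than $t/2$ cover $\cX$. Almost surely, the sequence $(x_i)$ visits each of them that has positive mass. Hence, for some random power of two $k$, the set
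\[
\{x:\rho(x,\{x_1,\dots,x_k\})\ge t/2\}
\]
has mass at most $\epsilon$. The frequency of this set in the pool converges to its mass, by the strong law applied conditionally on $x_1,\dots,x_k$ for each of the countably many $k$. Since $Z_k$ contains $x_1,\dots,x_k$, Lemma~\ref{lem:levels} gives \eqref{eq:limsup}.
\end{proof}

\section{Active Learning Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} with three constructions. The first adapts the hidden-singleton argument \citep{Das} to $\Theta(\sqrt n)$ points. At this size, the cost of missing one point is comparable to the penalty for representing all of them. The second uses the biased coin of \citet{Kaa}. The third is a no-free-lunch argument, as in the lower bound of \citet{KSU}, and is included for completeness.

In this section, constants may depend on $C$, and $m$ is sufficiently large. The $o(1)$ terms are uniform in $g$ and $\delta$. Let $Q$ be the number of distinct examples whose labels are requested.

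Our distributions are supported on integers. Since $\delta\ge1/m$, we have $\phi_k\le(k+1)/n$. We use the following facts.
\begin{enumerate}
\item[(F1)] If the support has $L$ points and the Bayes error is $p$, then $\phi(1)\le(L+1)/n$. Also, $\nu(1)$ is at most the empirical error of a Bayes classifier. So by Bernstein's inequality, with probability at least $1-1/m\ge1-\delta$,
\[
\nu(1)\le p+\sqrt{2p/n}+1/n\le2p+2/n .
\]
\item[(F2)] $G$ is at most $2/n$ plus the frequency of the label $1$, as seen by taking $t$ large.
\item[(F3)] $G$ is at least the smaller of the frequencies of the examples $(0,0)$ and $(0,1)$, since these conflict at every scale.
\end{enumerate}

\textbf{(i) If $g\le1/\sqrt n$, the guarantee $\errD(\hat h)\le CG$ needs $\Omega(\lambda\sqrt n)$ labels.}
Let $J=\lfloor\sqrt n/(40C)\rfloor$ and $\kappa=1/(20C)$. Under $\cD_0$, the point $0$ has mass $1/2$ and is labeled $1$ with conditional probability $2g$. Each of the points $1,\dots,J$ has mass $1/(2J)$ and label $0$. For $j\in[J]$, let $\cD_j$ be the same, except that the point $j$ is labeled $1$ with conditional probability $1-\kappa$. Write $\P_j$ for probabilities under $\cD_j$.

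By (F1), under each of $\cD_0,\dots,\cD_J$, with probability at least $1-\delta$,
\[
CG\le C\Big(2g+\frac\kappa J+\frac{J+4}n\Big)\le\frac{3C}{\sqrt n}+\frac1{20J}\le\frac1{8J}.
\]
A classifier that differs from the Bayes classifier anywhere on $[J]$ has error at least $(1-\kappa)/(2J)>1/(8J)$. So under each distribution, $\hat h$ agrees with the Bayes classifier on $[J]$ with probability at least $1-2\delta$.

Let $\ell=\lfloor\lambda/(2\log(1/\kappa))\rfloor$. Let $E_j$ be the event that at most $\ell$ labels are requested at the point $j$ and that $\hat h(j)=0$. Then $\P_j(E_j)\le2\delta$.

Fix the unlabeled pool, the learner's randomness, and the labels away from $j$. If $E_j$ occurs under $\cD_0$, then the identical run occurs under $\cD_j$ with probability at least $\kappa^\ell\ge\sqrt\delta$. Therefore $\P_0(E_j)\le2\sqrt\delta$.

If $Q<(\ell+1)J/2$ and $\hat h$ vanishes on $[J]$, then at least $J/2$ of the events $E_j$ occur. By Markov's inequality,
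\[
\P_0\big[Q\ge(\ell+1)J/2\big]\ge1-2\delta-4\sqrt\delta\ge0.58 .
\]
Here $(\ell+1)J/2=\Omega(\lambda\sqrt n)$. Since $mg\ge\log m$, Chernoff bounds with (F2) and (F3) give $g/4\le G\le5g$ with $\P_0$-probability $1-o(1)$.

\textbf{(ii) If $g\ge1/\sqrt n$, the guarantee \eqref{eq:sharp} needs $\Omega(\lambda ng)$ labels.}
Let $\beta=5C/\sqrt{ng}$, which is at most $1/2$ for large $m$. Under $\cD_\pm$, the point $0$ has mass $2g$ and is labeled $1$ with conditional probability $(1\pm\beta)/2$. The remaining mass is at the point $1$, with label $0$.

The Bayes error is $g(1-\beta)$. By (F1), with probability at least $1-\delta$ we have $\nu(1)\le g(1-\beta)+2\sqrt{g/n}\le g$. In that case the right side of \eqref{eq:sharp} is at most
\[
g(1-\beta)+2\sqrt{g/n}+C\big(\sqrt{3g/n}+3/n\big)\le g .
\]
Predicting the less likely label at $0$ gives error at least $g(1+\beta)$. So under either distribution, $\hat h(0)$ is the Bayes label with probability at least $1-2\delta$.

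Let $q=\lfloor\lambda/(12\beta^2)\rfloor$ and $E=\{Q\le q,\ \hat h(0)=1\}$. The labels at $0$ may be generated on request from an i.i.d.\ sequence. Then $E$ depends only on the first $q$ terms of that sequence, the unlabeled pool, and the learner's randomness. The last two have the same law under both distributions.

The likelihood ratio of one label at $0$ has second moment $1+4\beta^2/(1-\beta^2)\le e^{6\beta^2}$ under $\cD_-$. By Cauchy--Schwarz,
\[
\P_+(E)^2\le\P_-(E)\,e^{6\beta^2q}\le2\sqrt\delta\le1/5 .
\]
Hence $\P_+[Q\ge q+1]\ge1-2\delta-1/\sqrt5>0.53$, and $q+1\ge\lambda ng/(300C^2)$. Again (F2) and (F3) give $g/4\le G\le5g$ with probability $1-o(1)$.

\textbf{(iii) If $1/\sqrt n\le g\le1/(50C)$, the guarantee $\errD(\hat h)\le CG$ needs $\Omega(ng)$ labels.}
Take the distribution $\cD_0$ of (i) with $J=\lfloor ng\rfloor$, but give the points $1,\dots,J$ deterministic labels chosen uniformly at random. For every choice, with probability $1-o(1)$ we have $\nu(1)\le2g$ and, by (F1) and (F3), $g/4\le G\le5g$. Then $CG\le1/10$.

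If $Q\le J/4$, at least $3J/4$ of these points were never queried. Conditionally on all that the learner saw, their labels are independent fair bits. By Hoeffding's inequality, with conditional probability $1-o(1)$ the output is wrong on at least $J/4$ of them, and then its error is at least $1/8$.

Averaged over the labelings, we thus have $\P[Q\le J/4]\le\delta+o(1)$. Some fixed labeling satisfies the same bound.

\textbf{Conclusion.}
The guarantee \eqref{eq:sharp} implies $\errD(\hat h)\le2CG$. Part (a) follows from (i), applied with $2C$, and (ii). Part (b) follows from (i) and (iii). \qed

\section{Discussion}\label{sec:discussion}

The label complexity of the noisy-margin guarantee changes form at $G\asymp\sqrt{\log m/m}$. Above this value, it is proportional to the number of prototypes that the error bound can afford. Below it, the dominant cost is checking that no small cluster has been missed, and this cost does not grow as $G$ decreases.

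With greedy nets, only $O(m^2)$ radii need to be considered, so \ours\ runs in time polynomial in $m$ and $\lambda$. The constants in its label bound and in the lower-order terms of \eqref{eq:sharp} are large, and we have not optimized them. Theorem~\ref{thm:consistent} concerns \ours\ and does not decide whether \marmann\ itself is consistent. Finally, Theorem~\ref{thm:lower} is a worst-case statement for each value of $G$. Particular pools may need fewer labels, and an instance-dependent characterization remains open.

\end{document}
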